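# Label Distribution Learning via Classification: Near-Optimal Rates under Absolute Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) with absolute loss is known to control classification error. We prove a converse. Consider any model that is closed under changing its label biases and lowering its temperature, such as a softmax network with an unconstrained output layer. Agnostic LDL with this model has the same minimax rate as agnostic classification with its top-label classifiers, up to a factor polylogarithmic in the sample size $n$. The rate is $D/n+\sqrt{LN/n}$, where $D\ge N\ge2$ are the DS and Natarajan dimensions of those classifiers and $L$ bounds the best risk. The finite number of labels $m$ does not otherwise enter. Our learner is improper and inefficient, but a separate reduction shows that polynomially many calls to an agnostic classification learner also suffice for LDL. We then show that entropy makes LDL cheaper. For the maximum entropy model with $p\ge2$ features, if all label distributions have min-entropy at least $E$ and $me^{-E}\ge2$ divides $m$, the sample complexity is $\tilde\Theta(pme^{-E}/\varepsilon^2)$. Learning from sampled labels needs $\Omega(pm/\varepsilon^2)$ examples.

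## 1 Introduction

In Label Distribution Learning (LDL) [Geng, 2016], each training instance comes with a probability vector over $m$ labels, and the learner must predict such vectors. The learned model is often used as a classifier afterwards. [Wang and Geng, 2019a] studies the mismatch between these two tasks. It adopts absolute loss, which bounds the excess error of the top-label classifier, and gives more weight to examples of high entropy. Its generalization bound, for a norm-constrained maximum entropy model, grows as $m^2/\sqrt n$.

That work shows that solving LDL solves classification, and it leaves two questions. Firstly, how much more does LDL cost? A label distribution has $m-1$ real degrees of freedom, while a classifier records only which entry is largest. Secondly, does the entropy of the label distributions have a statistical meaning?

We answer both questions in the agnostic setting, where the label distributions need not come from the model. We start from the Gumbel-max trick, which writes a label distribution predictor as an average of top-label classifiers with random label biases. This representation alone is not enough. Averages of classifiers can be arbitrarily harder to learn than the classifiers themselves (Section 4.1). Moreover, rounding both the prediction and the target to single labels can nearly double their distance.

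Our remedy is to round the prediction to one label and the target to a *shortlist* of $O(\log n)$ labels, using the same randomness. This preserves the absolute loss up to $O(1/n)$, whatever the number of labels. We then run one classification learner for each value of the randomness, and couple the learners through the subgradient of their average prediction.

The main contributions are the following.

1) For models closed under label biases and sharpening, LDL with absolute loss and classification have the same minimax rate, up to a factor $O(\ln^3n)$ (Theorems 1 and 2).
2) The number of labels can be replaced by an effective number determined by entropy (Theorem 3). For the maximum entropy model under a min-entropy constraint, the resulting rate is optimal up to logarithms (Theorem 4).
3) For closed models and every input distribution, agnostic LDL and agnostic classification reduce to each other with polynomial overhead (Theorem 5). This reduction is not claimed to be sample-optimal.

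Section 2 reviews related work and Section 3 presents the algorithms. Section 4 gives their guarantees and Section 5 concludes. Supporting proofs are in the appendices.

## 2 Related Work

The generalization bounds for LDL in [Wang and Geng, 2019a; 2019b] use Rademacher complexity and vector contraction [Maurer, 2016]. Sharper contraction and covering arguments reduce the dependence on $m$ [Lei *et al.*, 2019; Foster and Rakhlin, 2019]. They require control of the real-valued scores, whereas we use only the top-label classifiers. [Raman *et al.*, 2024] characterizes multi-output learnability coordinate by coordinate, for a fixed number of outputs. For two labels, controlling regression through threshold classifiers is classical, both statistically [Vapnik, 1998] and computationally [Langford *et al.*, 2006]. Work on soft labels has shown benefits from variance reduction [Menon *et al.*, 2021] and in exactly specified binary linear models [Phuong and Lampert, 2019; Ghosh *et al.*, 2026].

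The closest results concern classification with arbitrarily many labels. [Daniely and Shalev-Shwartz, 2014] introduces the DS dimension and shows that improper learners can be necessary. [Brukhim *et al.*, 2022] proves that this dimension characterizes learnability. [Cohen *et al.*, 2025] and [Pabbaraju, 2026] together give the agnostic sample complexity $\tilde\Theta(D/\varepsilon+N/\varepsilon^2)$, and [Li *et al.*, 2026] obtains the dependence on the best risk. These works treat one-hot targets. To our knowledge, their rates were not known for label distributions.

We borrow several tools. The Gumbel coupling is analyzed in [Daliri *et al.*, 2024], and its factor of nearly two is unavoidable for single-label couplings [Bavarian *et al.*, 2020]. Lists from a shared exponential race appear in the Poisson matching lemma [Li and Anantharam, 2021]. The link between such races and mutual information is due to [Li and El Gamal, 2018]. Lemmas 2 and 3 adapt to shortlists the compression argument of [David *et al.*, 2016] and the cover and menu constructions of [Cohen *et al.*, 2025]. Our weight update is the Prod rule of [Cesa-Bianchi *et al.*, 2007]. The new steps are Lemma 1(b) and the coupled aggregation in Lemma 4.

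## 3 The Proposed Method

### 3.1 Preliminary

Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,m\}$ the label space, and $\Delta$ the probability simplex on $\mathcal Y$. Examples $(x,d)$ are drawn independently from an arbitrary distribution $P$ on $\mathcal X\times\Delta$. For a nonnegative vector $q$, define

$$\ell(q,d)=\sum_y(d_y-q_y)_+=\max_{A\subseteq\mathcal Y}\,[d(A)-q(A)].\tag{1}$$

This function is convex, nonincreasing and 1-Lipschitz in $q$ for the $\ell_1$ norm. For $q\in\Delta$ it equals $\frac12\|q-d\|_1$, half the absolute loss.

A *predictor* $q:\mathcal X\to\Delta$ has risk $R(q)=\mathbb E\,\ell(q(x),d)$. A *model* $\mathcal F$ is a set of predictors, and $R^*=\inf_{f\in\mathcal F}R(f)$. Learners may output predictors outside $\mathcal F$. *Classification* is the case in which $d$ is always one-hot. Then $R(q)$ is the error of the classifier that draws its label from $q(x)$.

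For weights $w\in(0,\infty)^m$ and nonempty $T\subseteq\mathcal Y$, let

$$\mathcal H_{w,T}=\{x\mapsto\arg\max_{y\in T}w_yf_y(x):f\in\mathcal F\},$$

with ties going to the smallest label. Write $\mathcal H_w=\mathcal H_{w,\mathcal Y}$. Unit weights give the class $\mathcal H$ of top-label classifiers.

A class *Natarajan-shatters* $k$ points if each point has two distinct labels such that all $2^k$ choices are realized. It *DS-shatters* them if its label patterns contain a *pseudo-cube*: a nonempty set in which each pattern has, for each $i$, a neighbor differing exactly at point $i$. The dimensions $\mathrm{Nat}\le\mathrm{DS}$ are the largest sizes of shattered sets. Put

$$N=\sup_w\mathrm{Nat}(\mathcal H_w),\qquad D=\sup_w\mathrm{DS}(\mathcal H_w),\qquad N(j)=\sup_{w,\,|T|\le j}\mathrm{Nat}(\mathcal H_{w,T}).$$

We assume these are finite, and replace a value of zero by one.

We call $\mathcal F$ *closed* if, for all $f\in\mathcal F$, all $w$ and all $t\ge1$, it contains the predictor proportional to $w_yf_y(x)^t$. In that case $\mathcal H_w=\mathcal H$, so $N$ and $D$ are the dimensions of $\mathcal H$. Every class of one-hot predictors is closed, as is every softmax network with an unconstrained affine output layer. Our main example is the maximum entropy model

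$$f_y(x)\propto\exp(\theta_y\cdot x+b_y),\qquad x\in\mathbb R^p.\tag{2}$$

It has $N(j)\le j(p+1)$, since the Natarajan dimension of linear multiclass predictors is at most their number of parameters [Shalev-Shwartz and Ben-David, 2014, Chapter 29].

Throughout, $C$ and $c_0$ denote positive absolute constants that may change between occurrences. As usual, we assume that the maps we construct are measurable. We use two known learners.

**Fact 1** [Pabbaraju, 2026]**.** *A class of DS dimension at most $D$ has a deterministic learner that, given at least $CD$ examples from a realizable distribution, has error at most $1/3$ with probability at least $1/2$.*

A *menu* $\mu$ of size $j$ assigns a set $\mu(x)$ of at most $j$ labels to each $x$.

**Fact 2** [Brukhim *et al.*, 2022]**.** *Fix a class of Natarajan dimension at most $N$ and a menu of size $j$. Some deterministic learner has expected error at most $CN\ln(2j)/k$, given $k$ examples from any realizable distribution whose labels lie in the menu.*

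### 3.2 LDL via Classification

Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables, and fix $K\ge1$. For $q\in\Delta$, define

$$\phi_\xi(q)=\arg\max_y\,q_y/\xi_y .$$

For $f\in\mathcal F$, the classifier $h_\xi(x)=\phi_\xi(f(x))$ belongs to $\mathcal H_{1/\xi}$. For a nonnegative vector $u$ with $\|u\|_1\ge1$, define the *shortlist*

$$S_\xi(u)=\{y:\xi_y\le Ku_y\},$$

and replace it by the empty set if it has more than $3K\|u\|_1$ elements. In particular, $|S_\xi(d)|\le3K$ for $d\in\Delta$.

**Lemma 1.** *Let $q,d\in\Delta$.*

*(a) $\mathbb P(\phi_\xi(q)=y)=q_y$ and $\mathbb P(\phi_\xi(q)\ne\phi_\xi(d))\le2\ell(q,d)$.*

*(b) The vector $\tilde q_y=\mathbb P(\phi_\xi(q)=y,\ y\in S_\xi(d)\cap S_\xi(u))$ satisfies*

$$\ell(\tilde q,d)\le\ell(q,d)+\ell(u,d)+3e^{-K}.$$

*Proof.* For $q_y>0$, conditioning on $\xi_y$ gives

$$\mathbb P(\phi_\xi(q)=y,\ \xi_y\le a)=\int_0^ae^{-t}e^{-t(1-q_y)/q_y}\,dt=\int_0^ae^{-t/q_y}\,dt.\tag{3}$$

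Taking $a=\infty$ proves the first claim of (a). The second follows from [Daliri *et al.*, 2024, Theorem 3], by which the two labels agree with probability at least $(1-\ell(q,d))/(1+\ell(q,d))$.

For (b), first ignore the size limits, and let $v_y=\min(q_y,d_y,u_y)$. The last integral in (3) increases with both $a$ and $q_y$. Taking $a=K\min(d_y,u_y)$ therefore gives $\tilde q_y\ge(1-e^{-K})v_y$. Hence

$$\ell(\tilde q,d)\le\sum_y(d_y-v_y)+e^{-K}\le\ell(q,d)+\ell(u,d)+e^{-K}.$$

The size of an unrestricted shortlist is a sum of independent indicators with total mean at most $K\|u\|_1$. By Chernoff's bound, it exceeds $3K\|u\|_1$ with probability at most $e^{(e-4)K\|u\|_1}\le e^{-K}$. So the two size limits remove at most $2e^{-K}$ of the mass of $\tilde q$. □

With $u=d$, part (b) says that predictions outside the target's shortlist can be discarded at almost no cost.

### 3.3 Experts from Shortlists

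Split the sample into blocks of $n\ge3$ examples. Set $K=\ln n$ and $r=\lceil18\ln n\rceil+1$. In this subsection $\xi$ is fixed.

A *base learner* $B$ maps finite labeled sequences to classifiers. Together with a block, it defines a prior $\pi$ on classifiers, which we call *experts*. To sample from $\pi$:

1. Form the pool of pairs $(x_i,y)$ with $y\in S_\xi(d_i)$.
2. Draw a length $k\ge1$ with probability $2^{-k}$.
3. Draw $r$ sequences of length $k$ uniformly from the pool.
4. Apply $B$ to each sequence and take the plurality vote.

If the pool is empty, $\pi$ is a point mass on a constant classifier.

Let $h$ be a classifier, and let $\Omega$ be a set of examples $(x,d)$ on which $h(x)\in S_\xi(d)$. Consider the finitely supported distributions on $\{(x,h(x)):(x,d)\in\Omega\}$. We call $B$ *$k$-weak for $(h,\Omega)$* if each such distribution has a sequence of $k$ support points on which $B$ returns a classifier of error at most $1/3$.

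**Lemma 2.** *Suppose that $B$, $h$ and $\Omega$ are fixed before the block is drawn, and that $B$ is $k$-weak for $(h,\Omega)$. Then there is an expert $c$, depending on the block, with*

$$\ln\frac1{\pi(c)}\le Ck\ln^2n,\qquad\mathbb P\big((x,d)\in\Omega,\ c(x)\ne h(x)\big)\le\frac{Ck\ln^2n}{n}.$$

Here and below, such probabilities include both the training randomness and a fresh example $(x,d)$.

A further block turns a prior $\pi$ into a menu. For $t=1,\dots,n$, draw $c_t$ with probability proportional to $\pi(c)2^{\sum_{s<t}a_s(c)}$, and then set

$$\mu_t(x)=\{c_1(x),\dots,c_{t-1}(x)\},\qquad a_t(c)=\mathbf 1\{c(x_t)\in S_\xi(d_t)\setminus\mu_t(x_t)\}.$$

The output $\mu=\mu_{n+1}$ is a menu of size $n$.

**Lemma 3.** *For any fixed prior $\pi$ and expert $c$,*

$$\mathbb P\big(c(x)\in S_\xi(d)\setminus\mu(x)\big)\le\frac{\ln(1/\pi(c))+3K}{n\ln2}.$$

Both lemmas are proved in Appendix A.

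### 3.4 Re-weighting the Experts

Suppose that earlier blocks have produced a prior $\pi_\xi$ for every $\xi$. Fix $\eta\in(0,1/2]$ and let $\pi_{1,\xi}=\pi_\xi$. On a final block, for $t=1,\dots,n$, compute

$$
\begin{aligned}
q_t(x)_y&=\mathbb E_\xi\,\pi_{t,\xi}\{c:c(x)=y\},\\
A_t&=\{y:q_t(x_t)_y<d_{t,y}\},\\
z_{t,\xi}(c)&=\mathbf 1\{c(x_t)\in A_t\}-\mathbf 1\{\phi_\xi(d_t)\in A_t\},\\
\pi_{t+1,\xi}(c)&\propto\pi_{t,\xi}(c)\,(1+\eta z_{t,\xi}(c)).
\end{aligned}\tag{4}
$$

The output is $\hat q=\frac1n\sum_tq_t$. Weights are normalized separately for each $\xi$, while the set $A_t$ is shared. We use two choices of prior.

**Algorithm A** uses four blocks. For each $\xi$, the first block builds a prior from the learner of Fact 1 for $\mathcal H_{1/\xi}$. The second turns this prior into a menu $\mu_\xi$. The third builds $\pi_\xi$ from the learner of Fact 2 for $\mathcal H_{1/\xi}$ and $\mu_\xi$. The fourth runs (4).

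**Algorithm B** uses two blocks. The first builds $\pi_\xi$ from the following base learner. Given a sequence of even length, let $T$ be the set of labels in it. Apply the learner of Fact 2, for the class $\mathcal H_{1/\xi,T}$ and the constant menu $T$, to the second half of the sequence. The second block runs (4).

Base learners return a constant classifier on inputs for which they are otherwise undefined.

### 3.5 Optimization

Algorithms A and B are not efficient. **Algorithm C** instead calls a classification learner, following the method of [Frank and Wolfe, 1956]. Given $\varepsilon\in(0,1/2)$, it uses $K=\ln(12/\varepsilon)$ and $s=\varepsilon/(2m)$. It starts from any predictor $q_1$, and round $t$ has three steps.

1. Draw one fresh $\xi$ for the round.
2. Turn each fresh example $(x,d)$ into a labeled example. Let $g_y=\min\{1,(d_y-q_t(x)_y)_+/s\}$. Choose each $y\in S_\xi(d)$ with probability $g_y/(3K)$. With the remaining probability, choose a uniform label.
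3. Run the classification learner on these examples to obtain a predictor $v_t$. Set $q_{t+1}=(1-1/t)q_t+v_t/t$.

## 4 Theoretical Results

### 4.1 Generalization

Fix $f\in\mathcal F$ and let $h_\xi=\phi_\xi\circ f$. Let $u$ be either a fixed nonnegative vector with $\|u\|_1\ge1$, or the example's own label distribution $d$. Put

$$\tau(u)=\mathbb E\,\ell(u,d),\qquad\Omega_\xi=\{(x,d):h_\xi(x)\in S_\xi(d)\cap S_\xi(u)\}.$$

The choice $u=d$ has $\tau(u)=0$. The next lemma shows that it suffices to imitate $h_\xi$ on $\Omega_\xi$.

**Lemma 4.** *Suppose that experts $c_\xi$, chosen independently of the final block, satisfy $\ln(1/\pi_\xi(c_\xi))\le\Lambda$ and $\mathbb P((x,d)\in\Omega_\xi,\ c_\xi(x)\ne h_\xi(x))\le\delta$ for every $\xi$. Then*

$$\mathbb E R(\hat q)\le(1+3\eta)R(f)+(1+\eta)\Big(\tau(u)+\delta+\frac3n\Big)+\frac\Lambda{\eta n}.$$

*Proof.* Fix $\xi$, and let $\bar z_{t,\xi}$ be the mean of $z_{t,\xi}$ under $\pi_{t,\xi}$. The normalizing factor in (4) is $1+\eta\bar z_{t,\xi}$. Since $\pi_{n+1,\xi}(c_\xi)\le1$,

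$$\sum_t\ln(1+\eta z_{t,\xi}(c_\xi))\le\Lambda+\eta\sum_t\bar z_{t,\xi}.$$

We have $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, and $z_{t,\xi}(c)^2\le\mathbf 1\{c(x_t)\ne\phi_\xi(d_t)\}$. Therefore

$$\sum_t\big(z_{t,\xi}(c_\xi)-\bar z_{t,\xi}\big)\le\frac\Lambda\eta+\eta\sum_t\mathbf 1\{c_\xi(x_t)\ne\phi_\xi(d_t)\}.\tag{5}$$

Define the predictor $f'(x)_y=\mathbb P_\xi(c_\xi(x)=y)$. The set $A_t$ attains the maximum in (1) for $q_t(x_t)$, so

$$\mathbb E_\xi\big[z_{t,\xi}(c_\xi)-\bar z_{t,\xi}\big]=f'(x_t)(A_t)-q_t(x_t)(A_t)\ge\ell(q_t(x_t),d_t)-\ell(f'(x_t),d_t).$$

Both $q_t$ and $f'$ are independent of example $t$. Taking expectations in (5) and using convexity gives

$$\mathbb ER(\hat q)\le\mathbb ER(f')+\eta\,\mathbb P(c_\xi(x)\ne\phi_\xi(d))+\frac\Lambda{\eta n}.\tag{6}$$

Let $\tilde f(x,d)$ be the vector of Lemma 1(b) for $q=f(x)$. Then

$$\mathbb E\,\ell(\tilde f,d)\le b:=R(f)+\tau(u)+3/n.$$

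By definition, $\sum_y(\tilde f_y-f'(x)_y)_+\le\mathbb P_\xi((x,d)\in\Omega_\xi,\ c_\xi(x)\ne h_\xi(x))$. Hence $\mathbb ER(f')\le b+\delta$.

Taking $A=\mathcal Y$ in (1) gives $\mathbb P((x,d)\notin\Omega_\xi)=\mathbb E[1-\|\tilde f\|_1]\le b$. With Lemma 1(a), this yields

$$\mathbb P(c_\xi(x)\ne\phi_\xi(d))\le b+\delta+2R(f).$$

Substituting both bounds into (6) completes the proof. □

**Theorem 1.** *For every model $\mathcal F$ and distribution $P$, Algorithm A with $4n$ examples satisfies*

$$\mathbb ER(\hat q)\le(1+3\eta)R^*+C\left(\frac{D\ln^2n}{n}+\frac{N\ln^3n}{\eta n}\right).$$

*Proof.* Fix $f$ and $\xi$, and take $u=d$. By Fact 1, the first base learner is $O(D)$-weak for $(h_\xi,\Omega_\xi)$. Let $c'$ be the expert given by Lemma 2. Lemmas 2 and 3 show that each of the events

$$\{h_\xi(x)\in S_\xi(d),\ c'(x)\ne h_\xi(x)\},\qquad\{c'(x)\in S_\xi(d)\setminus\mu_\xi(x)\}$$

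has probability at most $CD\ln^2n/n$.

Condition on the first two blocks and on the menu. By Fact 2, the second base learner is $O(N\ln n)$-weak on the examples with $h_\xi(x)\in S_\xi(d)\cap\mu_\xi(x)$. Lemma 2 gives an expert $c_\xi$ with $\ln(1/\pi_\xi(c_\xi))\le CN\ln^3n$, for which

$$\{h_\xi(x)\in S_\xi(d)\cap\mu_\xi(x),\ c_\xi(x)\ne h_\xi(x)\}$$

has probability at most $CN\ln^3n/n$.

These three events cover $\{(x,d)\in\Omega_\xi,\ c_\xi(x)\ne h_\xi(x)\}$. Apply Lemma 4 and take the infimum over $f$. □

For closed models, the benchmark $R^*$ on one-hot data is the usual classification benchmark.

**Lemma 5.** *If $\mathcal F$ is closed and $d$ is always one-hot, then $R^*$ is the infimum of the classification error over $\mathcal H$.*

*Proof.* By Lemma 1(a), $R(f)$ is the average error of the classifiers $h_\xi\in\mathcal H$. Conversely, the predictors proportional to $t^{-y}f_y(x)^t$ lie in $\mathcal F$. As $t\to\infty$, they converge pointwise to the top-label classifier of $f$. Dominated convergence finishes the proof. □

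Let $M_n(L)$ be the minimax value of $\mathbb ER(\hat q)-R^*$ with $n$ examples, over all $P$ with $R^*\le L$. Let $M_n^{\rm cls}(L)$ be the same value over one-hot $P$ only. The choice $L=1$ places no restriction on $R^*$.

**Theorem 2.** *Let $\mathcal F$ be closed, with $N\ge2$. For all $n\ge2$ and $L\in[0,1]$,*

$$c_0\rho\le M_n^{\rm cls}(L)\le M_n(L)\le C\rho\ln^3n,\qquad\rho=\min\Big\{1,\ \frac Dn+\sqrt{\frac{LN}n}\Big\}.$$

*Proof.* For $a>0$, the choice $\eta=\min\{1/2,\sqrt{a/L}\}$, with $\eta=1/2$ if $L=0$, gives

$$\eta L+a/\eta\le2\sqrt{La}+2a.\tag{7}$$

For $n\ge12$, Theorem 1 with blocks of size $\lfloor n/4\rfloor$ and (7) give the upper bound. For smaller $n$ it is trivial. The middle inequality is immediate. The lower bound is standard, and Appendix B proves it. □

The new part of Theorem 2 is its upper bound. It also applies to the classification criteria of [Wang and Geng, 2019a]. If $d$ is the conditional law of the label given $x$, their plug-in theorem bounds the excess error of $\arg\max\hat q$ over the Bayes classifier by $2R(\hat q)$. One may also replace $d$, at random, by its top label or by a label drawn from it. So the upper bound covers every convex combination of $\ell$, top-label 0/1 loss and error probability, with the last two evaluated for randomized predictions.

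**Averages of classifiers can be harder.** Theorem 1 uses more than the fact that $f$ is an average of classifiers. Take $k\ge2$, a prime $Q\in[2^k,2^{k+1}]$, $\mathcal X=\{1,\dots,k\}$ and $\mathcal Y=\{0,1\}\times\mathbb Z_Q$. Assign distinct residues $a_\sigma$ to the strings $\sigma\in\{0,1\}^k$, and let

$$h_{\sigma,b}(x)=(\sigma_x,\ a_\sigma x+b),\qquad b\in\mathbb Z_Q.$$

Two of these classifiers agree on at most one point, so their DS dimension is at most two. Averaging over $b$ gives the uniform distribution on $\{\sigma_x\}\times\mathbb Z_Q$, which reveals only $\sigma_x$. For uniform $x$ and $\sigma$, any learner with at most $k/2$ examples therefore has expected risk at least $1/4$. Learning these averages needs $\Omega(\log m)$ examples.

### 4.2 Information Entropy

For the model (2), $N$ has order $pm$ when $p\ge2$. We now replace $m$ by the mass of any vector $u$ that approximately dominates the label distributions.

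**Theorem 3.** *Let $\mathcal F$ and $P$ be arbitrary. For every fixed $u\ge0$ with $\kappa=\|u\|_1\in[1,n]$, Algorithm B with $2n$ examples satisfies*

$$\mathbb ER(\hat q)\le(1+3\eta)R^*+\frac32\tau(u)+C\,\frac{(j+N(j)\ln n)\ln^2n}{\eta n},\qquad j=\lfloor3\kappa\ln n\rfloor.$$

*The algorithm is not given $u$. For the model (2), the last term is at most $C\kappa p\ln^4n/(\eta n)$.*

*Proof.* Fix $f$ and $\xi$. Consider a finitely supported distribution on pairs $(x,h_\xi(x))$ with $(x,d)\in\Omega_\xi$. Its set of labels $T$ lies in $S_\xi(u)$, so $|T|\le j$.

Restricting the maximum to $T$ does not change $h_\xi(x)$ when $h_\xi(x)\in T$. Thus the distribution is realizable by $\mathcal H_{1/\xi,T}$. Put $k=j+\lceil CN(j)\ln(2j)\rceil$. By Fact 2, some sequence of $k$ support points yields error at most $1/3$. Precede it by $k$ support points that display every label of $T$.

This shows that the base learner of Algorithm B is $2k$-weak for $(h_\xi,\Omega_\xi)$. Since $\ln(2j)\le C\ln n$, Lemmas 2 and 4 give the result. □

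Shannon entropy supplies such a vector $u$. Let $\bar d=\mathbb Ed$ and

$$I=\mathrm{Ent}(\bar d)-\mathbb E\,\mathrm{Ent}(d).$$

When $d$ is the conditional law of the label, $I$ is the mutual information between instance and label. The function $\chi(t)=t\ln t-t+1$ is convex and nonnegative, with $\chi'(\kappa)=\ln\kappa$. So $\chi(t)\ge(t-\kappa)_+\ln\kappa$ for $\kappa>1$, and

$$I=\mathbb E\sum_{y:\bar d_y>0}\bar d_y\,\chi(d_y/\bar d_y)\ge\tau(\kappa\bar d)\ln\kappa.$$

Take $\kappa=e^{3I/\varepsilon}$ and tune $\eta$ by (7). For the model (2), $\tilde O(pe^{3I/\varepsilon}/\varepsilon^2)$ examples then give excess risk $\varepsilon$, for any number of labels. (If $I=0$, then $\tau(\bar d)=0$.)

For min-entropy we obtain matching bounds. Let $\mathcal P_\kappa$ consist of the distributions with $\max_yd_y\le\kappa/m$ almost surely. Equivalently, every label distribution has min-entropy at least $E=\ln(m/\kappa)$.

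**Theorem 4.** *Consider the model (2) with $p\ge2$. Let $\kappa\ge2$ be an integer dividing $m$, and let $n\ge2$ and $L\in[0,1]$.*

*(a) The minimax excess risk over $P\in\mathcal P_\kappa$ with $R^*\le L$ lies between $c_0\rho_\kappa$ and $C\rho_\kappa\ln^4n$, where*

$$\rho_\kappa=\min\Big\{1,\ \frac{\kappa p}n+\sqrt{\frac{L\kappa p}n}\Big\}.$$

*(b) If the learner sees one label drawn from each $d$ instead of $d$ itself, the minimax excess risk is at least $c_0\min\{1,\sqrt{mp/n}\}$, even for $L=0$.*

*Proof.* The vector $u=(\kappa/m,\dots,\kappa/m)$ has $\tau(u)=0$. Theorem 3 and (7) give the upper bound when $\lfloor n/2\rfloor\ge\max\{3,\kappa\}$. Otherwise it is trivial. The lower bounds are proved in Appendix B. □

Thus, in the agnostic case $L=1$, label distributions reduce the sample complexity by a factor of at least $e^E$, up to logarithms. The bound needs neither a norm constraint nor an exact fit. Unlike the norm-based bound of [Wang and Geng, 2019a], it does require finite $p$.

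### 4.3 Computation

Fix an input distribution $P_{\mathcal X}$. An *$\alpha$-accurate classification learner* receives examples from any one-hot distribution with this marginal. It returns a predictor whose expected error exceeds that of every classifier in $\bigcup_w\mathcal H_w$ by at most $\alpha$. For a closed model, this union is $\mathcal H$.

**Theorem 5.** *Let $P$ have marginal $P_{\mathcal X}$, and let $\alpha=\varepsilon/(12K)$ with $K=\ln(12/\varepsilon)$. After $O(m\varepsilon^{-2}\ln(m/\varepsilon))$ calls to an $\alpha$-accurate classification learner, Algorithm C has expected risk at most $R^*+\varepsilon$. Each labeled example costs one example from $P$, one evaluation of $q_t$, and $O(m)$ arithmetic operations.*

*Conversely, if $\mathcal F$ is closed, an LDL learner with expected excess risk at most $\alpha$ for all such $P$ is an $\alpha$-accurate classification learner.*

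*Proof.* The converse is Lemma 5, and the cost per example is clear from the algorithm. For the risk bound, define

$$\psi(a)=\int_0^{a_+}\min\{1,t/s\}\,dt,\qquad\Phi(q,d)=\sum_y\psi(d_y-q_y).$$

Then $\Phi\le\ell\le\Phi+ms/2=\Phi+\varepsilon/4$. The function $\Phi$ is convex in $q$. Its gradient is $(1/s)$-Lipschitz and equals $-g$ at $q_t(x)$.

In round $t$, the accuracy of a predictor $v$ on the labeled examples is

$$\frac1{3K}\,\mathbb E\sum_{y\in S_\xi(d)}g_yv(x)_y$$

plus a term independent of $v$. Fix $f\in\mathcal F$, and let $\tilde f$ be the vector of Lemma 1(b) for $q=f(x)$ and $u=d$. Compare $v_t$ with $h_\xi$ and average over $\xi$. Since $g$ is nonnegative and independent of this round's $\xi$,

$$\mathbb E[g\cdot v_t(x)]\ge\mathbb E[g\cdot\tilde f]-3K\alpha.$$

Write $a_t=\mathbb E\,\Phi(q_t(x),d)$. Convexity and Lemma 1(b) now give

$$\mathbb E[g\cdot(v_t(x)-q_t(x))]\ge a_t-b,\qquad b=R(f)+3e^{-K}+3K\alpha=R(f)+\varepsilon/2.$$

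By smoothness and $\|v_t(x)-q_t(x)\|_2^2\le2$,

$$a_{t+1}\le a_t-\frac{a_t-b}t+\frac1{st^2}.$$

Multiplying by $t$ and summing over $J$ rounds yields $a_{J+1}\le b+(1+\ln J)/(sJ)$. The last term is at most $\varepsilon/4$ for some $J=O(m\varepsilon^{-2}\ln(m/\varepsilon))$. Hence $\mathbb ER(q_{J+1})\le R(f)+\varepsilon$ for every $f\in\mathcal F$. □

## 5 Conclusions

For closed models under absolute loss, learning a whole label distribution is statistically no harder than classification, up to logarithms of the sample size. The two tasks are also computationally equivalent up to polynomial overhead. For the maximum entropy model, high entropy lowers the sample complexity of LDL by reducing the effective number of labels. We have not removed the logarithmic factors, and we do not know whether an oracle-efficient algorithm can attain the optimal sample complexity.

## A Proofs for Lemmas 2 and 3

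*Proof of Lemma 2.* Let $U$ be the set of indices of block examples in $\Omega$, and suppose first that $U\ne\emptyset$. By the minimax theorem and $k$-weakness, there is a distribution over sequences in $U^k$, labeled by $h$, under which $B$ errs at each $i\in U$ with probability at most $1/3$.

Draw $r$ such sequences. By Hoeffding's inequality, at least half of the resulting classifiers err at a given $i$ with probability at most $e^{-r/18}<1/n$. So some plurality vote $c$ agrees with $h$ on all of $U$. The pool has at most $3Kn$ elements, so

$$\pi(c)\ge2^{-k}(3Kn)^{-kr}.$$

If $U=\emptyset$, choose any expert generated with length one, or the constant expert if the pool is empty. The same bound holds, which proves the first claim.

The second claim is trivial if $kr>n/2$. Otherwise, let $e(c)=P\{(x,d)\in\Omega:c(x)\ne h(x)\}$. Each of the $n^{kr}$ index tuples, labeled by $h$, defines a vote that is independent of at least $n/2$ block examples. The probability that this vote has $e>a$ and agrees with $h$ on $U$ is at most $e^{-an/2}$. The event that $U=\emptyset$ and $e(c)>a$ requires $P(\Omega)>a$, so it has probability at most $e^{-an}$. Therefore

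$$\mathbb P(e(c)>a)\le\min\{1,(n^{kr}+1)e^{-an/2}\}.$$

Integrating over $a$ gives $\mathbb E\,e(c)\le2(1+\ln(n^{kr}+1))/n\le Ck\ln^2n/n$. □

*Proof of Lemma 3.* Let $\bar a_t$ be the mean of $a_t$ under the distribution from which $c_t$ is drawn. The total weight starts at one and is multiplied by $1+\bar a_t$ in round $t$. Hence

$$\ln2\sum_ta_t(c)\le\ln\frac1{\pi(c)}+\sum_t\bar a_t.$$

Example $t$ is independent of $c_t$ and $\mu_t$. So, for a fresh example $(x,d)$,

$$\mathbb E\sum_t\bar a_t=\mathbb E\sum_t\mathbf 1\{c_t(x)\in S_\xi(d)\setminus\mu_t(x)\}\le3K,$$

because each label of the shortlist is counted at most once. Finally, $\mu_t(x)\subseteq\mu(x)$ implies $\mathbb E\,a_t(c)\ge\mathbb P(c(x)\in S_\xi(d)\setminus\mu(x))$ for each $t$. □

## B Proofs for the Lower Bounds

We use a standard testing bound. Suppose that an observation falls in each of several cells with probability $a$. In cell $i$ it shows a random sign of mean $\beta\sigma_i$, where the $\sigma_i$ are independent uniform signs. Nothing else depends on $\sigma$. If

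$$\beta=\min\{1/2,\ (6na)^{-1/2}\},\tag{8}$$

then every guess of $\sigma_i$ from $n$ observations errs with probability at least $1/4$. Indeed, the KL divergence between the sample laws for the two values of $\sigma_i$ is

$$na\beta\ln\frac{1+\beta}{1-\beta}\le3na\beta^2\le\frac12,$$

and Pinsker's inequality applies.

**Theorem 2.** Take a pseudo-cube on $D$ points. Give mass $a=1/(2\max\{n,D\})$ to each of $D-1$ points, and the remaining mass to the last. Draw the labeling uniformly from the pseudo-cube. Lemma 5 gives $R^*=0$.

Each of the $D-1$ points is unseen with probability at least $1/2$. Given all other labels, its label is uniform on at least two values. The expected error is therefore at least

$$(D-1)a/4\ge\min\{1,D/n\}/16.$$

If $L\le N/n$, then $\sqrt{LN/n}\le D/n$ and this bound suffices.

Otherwise, take $N$ Natarajan-shattered points. Give mass $a=L/(N-1)$ to each of $N-1$ of them, with the two witness labels at point $i$ having probabilities $(1\pm\beta\sigma_i)/2$. The last point receives the remaining mass and a fixed witness label. The Bayes classifier lies in $\mathcal H$, so $R^*\le L$. Predicting a non-Bayes label at point $i$ adds at least $a\beta$ to the risk. By (8), the expected excess risk is at least

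$$L\beta/4\ge c_0\sqrt{LN/n}.\qquad\square$$

**Theorem 4(a).** The model (2) with $\kappa$ labels has Natarajan dimension at least $p\lfloor\kappa/2\rfloor$. To see this, use the points $x=(i,z)$ with $1\le i\le\lfloor\kappa/2\rfloor$ and $z\in\{0,e_1,\dots,e_{p-1}\}\subset\mathbb R^{p-1}$. Given signs $\sigma_{i,z}$, choose affine functions with $a_i(z)=\sigma_{i,z}$. Give the label $(i,\pm)$ the score

$$3(2ix_1-i^2)\pm a_i(z),$$

and give any spare label the score zero. The top label at $(i,z)$ is then $(i,\sigma_{i,z})$.

Now split $\mathcal Y$ into $\kappa$ equal groups. Given a classification problem with $\kappa$ labels, replace label $i$ by the uniform distribution on group $i$. The resulting distribution lies in $\mathcal P_\kappa$. Copying parameters within groups shows that $R^*$ does not increase. By (1), summing a predictor's outputs within groups does not increase its loss. So a learner for the new problem solves the classification problem with no larger excess risk. The lower bound of Theorem 2 gives the claim. □

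**Theorem 4(b).** Let $x$ be uniform on $p+1$ affinely independent points. Form $\lfloor m/2\rfloor$ pairs of labels. At point $x$, give pair $i$ the probabilities $(1\pm\beta\sigma_{x,i})/m$, and give any spare label probability $1/m$. Affine interpolation of the log-probabilities shows that these label distributions belong to the model (2). Thus $R^*=0$, and $P\in\mathcal P_\kappa$.

Apply (8) to the cells $(x,i)$, with $a=2/(m(p+1))$. Guess $\sigma_{x,i}$ by comparing the two predicted probabilities in pair $i$. A wrong guess contributes at least $\beta/m$ to $\frac12\|\hat q(x)-d\|_1$. The expected risk is therefore at least

$$\frac{\lfloor m/2\rfloor\beta}{4m}\ge\frac\beta{12}\ge c_0\min\{1,\sqrt{mp/n}\}.\qquad\square$$

## References

[Bavarian *et al.*, 2020] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020.

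[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[Cesa-Bianchi *et al.*, 2007] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[Cohen *et al.*, 2025] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

[Daliri *et al.*, 2024] M. Daliri, C. Musco, and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[David *et al.*, 2016] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NIPS*, 2016.

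[Foster and Rakhlin, 2019] D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[Frank and Wolfe, 1956] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7), 2016.

[Ghosh *et al.*, 2026] A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.

[Langford *et al.*, 2006] J. Langford, R. Oliveira, and B. Zadrozny. Predicting conditional quantiles via reduction to classification. In *UAI*, 2006.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5), 2019.

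[Li and Anantharam, 2021] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 67(5), 2021.

[Li and El Gamal, 2018] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

[Li *et al.*, 2026] X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[Menon *et al.*, 2021] A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. In *ICML*, 2021.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Phuong and Lampert, 2019] M. Phuong and C. Lampert. Towards understanding knowledge distillation. In *ICML*, 2019.

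[Raman *et al.*, 2024] V. Raman, U. Subedi, and A. Tewari. A characterization of multioutput learnability. *Journal of Machine Learning Research*, 25, 2024.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Vapnik, 1998] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[Wang and Geng, 2019a] J. Wang and X. Geng. Classification with label distribution learning. In *IJCAI*, 2019.

[Wang and Geng, 2019b] J. Wang and X. Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.
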